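# Bounded Regrets: Almost Optimal Approximate Pure Nash Equilibria in Competitive Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that optimizes over the pure Nash equilibria of an Integer Programming Game may return only a certificate that none exists. In competitive facility location this already happens with two sellers. We prove that this game always has an approximate equilibrium of almost optimal welfare. With $n$ sellers and total demand $W$, measured in units of the smallest customer, some pure profile attains a $1-o(1)$ fraction of the optimal welfare, and no seller can multiply its payoff by more than $(nW)^{o(1)}$. The sellers may have different sites, costs, budgets and attraction values, and the bound depends on none of them. The result follows from a theorem for all games in which customers choose their favorite offer. There, the factor is $n^{o(1)}$ up to an inverse-polynomial additive error.

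## 1 Introduction

A central authority that advises competing firms needs a proposal that is good for the market and that no firm has much reason to reject. Dragotto and Scatamacchia [10] cast this task as optimization over the Pure Nash Equilibria (*PNE*s) of an Integer Programming Game, and they solve it with the *ZERO Regrets* algorithm. For games without a *PNE*, they relax their equilibrium inequalities by a multiplicative factor. This leaves the authority with two questions: how much relaxation guarantees a solution, and how much welfare does that solution lose?

For general Integer Programming Games no finite factor suffices, since a two-item Knapsack Game encodes matching pennies with payoffs $0$ and $1$. We study the questions for the market model tested in [10], the Competitive Facility Location and Design game (*CFLD*) [1, 9]. Nine of the 64 instances in [10] are certified to have no *PNE*.

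**Definition 1 (*CFLD*).** Each customer $j\in J$ has a demand $w_j\ge 1$, and $W=\sum_j w_j$. Each player $i=1,\dots,n$, with $n\ge2$, selects sites and designs within its budget. These choices form a finite set $\mathcal X^i$. A choice $x^i$ exerts an attraction $a^i_j(x^i)\ge0$ on customer $j$. With the convention $0/0=0$, player $i$ solves
$$\max_{x^i\in\mathcal X^i}\ u^i(x^i,x^{-i})=\sum_{j\in J}w_j\,\frac{a^i_j(x^i)}{\sum_{k=1}^n a^k_j(x^k)}.$$

In [10] the attractions are linear in $x^i$. We assume nothing about them, nor about the structure of $\mathcal X^i$.

**Literature.** Spatial competition goes back to Hotelling [15], and proportional shares to Huff [16]. Exact algorithms [6, 9, 10] decide existence instance by instance. Deciding existence is NP-hard already for Voronoi games on graphs [12]. Vetta [19] showed that an equilibrium of such a market attains half of the optimal welfare.

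Existence theorems typically need a special geometry or choice rule. Examples are many identical sellers on a network [14], Shapley-value shares [3], and additive approximations on a line [5]. For proportional sharing, the standard tool is a logarithmic potential [7, 11], here $\sum_j w_j\log\sum_k a^k_j$. Its factor grows with the logarithm of the ratio between attractions. It therefore diverges as customers become more sensitive to distance. The same potential gives a factor $O(W)$, because a seller holding half of some customer cannot gain more than that. We know of no published bound for heterogeneous sellers that is independent of the attractions and sublinear in $nW$. Fish, Gonczarowski and Hart [13] leave a similar gap, between a constant and a linear bound, for stable menus of public goods.

We borrow two tools. The first is the stable lottery of Cheng et al. [8], with the iterated rounding of Jiang, Munagala and Wang [17]. Their results select a committee that no outsider threatens. An equilibrium must also contain exactly one strategy per player and leave every player enough customers. The second tool is the logarithmic method of Bentley and Saxe [4].

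**Contributions.** Our results are the following.

(i.) For arbitrary customer preferences and player-specific strategy sets, every profile can be turned into an $n^{o(1)}$-approximate *PNE*, up to an additive error of $1/\mathrm{poly}(n)$ times the optimal welfare. Only a vanishing share of the demand ends up worse off (Theorem 1). For explicitly given games, the procedure runs in polynomial time.

(ii.) Every *CFLD* has a $2^{O(\sqrt{\log(nW)\log\log(nW)})}$-approximate *PNE*, without additive error, whose welfare is a $1-1/\log(8nW)$ fraction of the optimum or more (Theorem 2).

(iii.) Without additive error and without any bound on the demands, a factor $n^{O(1)}$ suffices (Theorem 3). For a fixed number of sellers, the factor is thus a constant.

Section 2 fixes the terminology. Section 3 lifts the market to a larger customer space and builds the lotteries. Section 4 presents the algorithm and its oracle. Section 5 derives the applications, and Section 6 concludes.

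## 2 Definitions

Logarithms have base 2, and $O(\cdot)$ hides absolute constants.

**Equilibria and Welfare.** A profile $x$ is an $\alpha$-*PNE* if $u^i(c,x^{-i})\le\alpha\,u^i(x)$ for every player $i$ and every $c\in\mathcal X^i$. These are the relative equilibrium inequalities of [10, Section 4.1] with parameter $1/\alpha$. The social welfare is $S(x)=\sum_i u^i(x)$, and $OSW$ is its maximum.

**Attraction Games.** We work with markets in which each customer buys from a single seller.

**Definition 2 (Attraction Game).** The customers form a finite measure space $(\Omega,\mu)$. The strategy sets $\mathcal X^i$ are finite and disjoint. Each strategy $c$ has a measurable *height* $h_c:\Omega\to[0,\infty)$, and strategies of different players never tie at a positive height. Under a profile $x$, the *level* of $\omega$ is $t(\omega)=\max_i h_{x^i}(\omega)$. The *cell* of player $i$ is $U^i=\{\omega:h_{x^i}(\omega)=t(\omega)>0\}$, and its payoff is $u^i=\mu(U^i)$.

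The *catch* of a strategy $c$, and the *threat* of player $i$ on a set $B\subseteq\Omega$, are
$$R(c)=\{\omega:h_c(\omega)>t(\omega)\},\qquad \theta^i(B)=\max_{c\in\mathcal X^i}\mu(R(c)\cap B).$$
A deviating player wins only customers in its cell or in its catch. Hence
$$\mu(R(c))\le u^i(c,x^{-i})\le u^i(x)+\mu(R(c)).\tag{1}$$
In a *move*, player $i$ switches to a strategy $c$ and *releases* its old cell $U^i$. Outside $U^i$, the level becomes $\max\{t,h_c\}$. Only customers in $U^i\cup R(c)$ can change seller, and we say that the move *touches* them.

**Example 1.** Take $2k$ unit customers $j$ and strategies $c_\ell$, $\ell\in\mathbb Z_{2k}$, with $h_{c_\ell}(j)=1+((\ell-j)\bmod 2k)$. Player 1 owns the even strategies and player 2 the odd ones. Against $c_{\ell+1}$, strategy $c_\ell$ earns $1$ and strategy $c_{\ell+2}$ earns $2k-1$.

For $k=2$ every profile has the form $\{c_\ell,c_{\ell+1}\}$, so there is no $\alpha$-*PNE* with $\alpha<3$. For large $k$, best responses cycle although each gains a factor $2k-1=W-1$. Thus, no potential that increases along all sufficiently profitable deviations can give a sublinear bound. We must choose the deviations.

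## 3 Lifted Space and Lotteries

### 3.1 A Lifted Space

Proportional shares become all-or-nothing choices once each customer is split by its private taste for the sellers. This is the classical random utility representation [18].

**Proposition 1.** *Every CFLD is an attraction game.*

*Proof.* Let $\omega=(j,\xi_1,\dots,\xi_n)$, where $j$ has mass $w_j$ and the $\xi_i$ are independent standard exponentials. For $c\in\mathcal X^i$, set $h_c(\omega)=a^i_j(c)/\xi_i$, and discard the null set of positive ties. When $a^i_j>0$, the variable $\xi_i/a^i_j$ is exponential with rate $a^i_j$. It is the smallest one with probability $a^i_j/\sum_k a^k_j$. ∎

### 3.2 Lotteries

In Example 1, a best response overtakes the opponent by a single position. We look instead for random strategies that rank near the top of everything their owner can offer. The next lemma is essentially from [8, 17].

**Lemma 1.** *For every player $i$, measurable $Y\subseteq\Omega$ and integer $q\ge1$, there are a distribution $\lambda$ on $\mathcal X^i$ and a cutoff $\sigma:Y\to[0,\infty)$ such that:*

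*(i.) $\mu\{\omega\in Y:h_c(\omega)>\sigma(\omega)\}\le2\mu(Y)/q$ for every $c\in\mathcal X^i$;*

*(ii.) $\Pr_{c\sim\lambda}[h_c(\omega)\ge\sigma(\omega)]\ge1/(2q)$ for every $\omega\in Y$.*

*Proof.* Consider the zero-sum game in which a defender picks $T\in(\mathcal X^i)^q$ and an attacker picks $c\in\mathcal X^i$. The attacker earns $\mu\{\omega\in Y:h_c>h_T\}$, where $h_T=\max_{c'\in T}h_{c'}$. Against any mixed attack, $q$ independent samples from the attacker's distribution concede at most $\mu(Y)/(q+1)$, by symmetry. By the minimax theorem, some distribution $\pi$ on tuples concedes at most $\mu(Y)/q$ to every $c$.

Let $\sigma(\omega)$ be the largest number with $\Pr_\pi[h_T(\omega)\ge\sigma(\omega)]\ge1/2$. If $h_c(\omega)>\sigma(\omega)$, then $c$ beats $T$ at $\omega$ with probability above $1/2$. This gives (i.). For (ii.), let $\lambda$ be the law of a uniform entry of $T\sim\pi$. ∎

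Fix an integer $L\ge2$ and put $\epsilon=2^{2-L}$. Consider a set $B$ with $\mu(B)\le2$ that only shrinks over time and on which levels only rise. Then $\theta^i(B)$ never increases. As long as $\theta^i(B)\ge2\epsilon$, we maintain a *current lottery* for the pair $(i,B)$ as follows.

A *stage* starts by recording its *scale* $\theta:=\theta^i(B)$ and setting $Y:=B$. It ends as soon as $\theta^i(B)\le\theta/2$, and the next stage then starts.

A stage consists of *phases*. A phase applies Lemma 1 to $Y$ with $q=\lceil8L\mu(Y)/\theta\rceil$. Its *open set* and its *density* are
$$Y^\circ=\{\omega\in Y\cap B:t(\omega)<\sigma(\omega)\},\qquad d=\mathbf 1_{Y^\circ}/(2q).$$
Both decrease over time. The phase ends when $\mu(Y^\circ)\le\mu(Y)/2$, possibly at once. Unless the stage has ended, the next phase starts with $Y:=Y^\circ$. We regard lotteries of different phases as different objects, and write $\theta_\lambda$ for the scale of $\lambda$.

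**Lemma 2.** *Whenever $(i,B)$ has a current lottery $\lambda$, the following hold.*

*(i.) $\theta_\lambda/2<\theta^i(B)\le\theta_\lambda$.*

*(ii.) $\mathbb E_{c\sim\lambda}\,\mu(R(c)\cap B)\ge\int d\,\mathrm d\mu\ge\theta_\lambda/(40L)$.*

*(iii.) Over the current and all future phases, the scales sum to at most $4L\theta^i(B)$, and the initial masses $\int d\,\mathrm d\mu$ sum to at most $\theta^i(B)/4$.*

*Proof.* Item (i.) holds by construction. A customer dropped from $Y$ has left $B$ or reached its cutoff. By Lemma 1(i.), the customers dropped in one phase contribute at most $\theta/(4L)$ to any later catch in $B$. After $\ell$ phases, we thus have $\theta^i(B)\le\ell\theta/(4L)+\mu(Y)$. After $L$ phases, $\mu(Y)\le\epsilon/2\le\theta/4$. Hence a stage has at most $L$ phases, and each starts with $\mu(Y)>\theta/4$.

It follows that $8L\mu(Y)/\theta\le q\le10L\mu(Y)/\theta$. Since $\mu(Y^\circ)>\mu(Y)/2$ in a current phase, Lemma 1(ii.) gives (ii.). Each initial mass is at most $\theta/(16L)$, and the scale at least halves from one stage to the next. This gives (iii.). ∎

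## 4 The Relocation Algorithm and its Oracle

**Theorem 1.** *There is an absolute constant $K$ with the following property. Consider an attraction game with $n$ players, a profile $\bar x$, a positive $V\ge OSW$ and an integer $N\ge\max\{n,16\}$. Let*
$$\alpha=\min\Big\{2^{K\sqrt{\log N\log\log N}},\ n(\log N)^K\Big\}.$$
*Then there is a profile $x$ such that:*

*(i.) $u^i(c,x^{-i})\le\alpha\,u^i(x)+V/N$ for every $i$ and $c\in\mathcal X^i$;*

*(ii.) the customers whose level is lower under $x$ than under $\bar x$ have measure at most $V/\log N$. In particular, $S(x)\ge S(\bar x)-V/\log N$.*

The difficulty is that released customers may drop in level and create new threats for all players. We treat them as newly arrived customers, and show that serving a unit of arrivals releases much less than a unit.

Scale $\mu$ so that $V=1$. For a large absolute constant $K_0$, set
$$L=\lceil K_0\log N\rceil,\qquad\epsilon=2^{2-L},\qquad P=L^{10},\qquad r=\lceil\sqrt{L\log L}\,\rceil .$$
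For the first bound on $\alpha$, we use
$$Q=L^{22},\qquad\bar g=Q^{\lfloor L/r\rfloor},\qquad\gamma=L^{23}2^r\bar g .$$
For the second, we use $Q=\bar g=1$ and $\gamma=nL^{23}$. In both cases $\gamma\ge4P\bar g\ge80L\bar g$. The *cost* of a move by player $i$ is $v^i=u^i+\epsilon$, evaluated just before the move.

**Blocks.** We partition the customers into a *reservoir*, a *buffer* and *blocks*. The reservoir holds the customers whose level has always been $0$. Initially, all others are in the buffer. After a move, the released cell and the customers caught from the reservoir go to the buffer. Blocks therefore only shrink and their levels only rise, so we can maintain the lotteries of Section 3.2 for every player and block.

A block $B$ has a *class* $k\in\{0,\dots,L-1\}$, a *size* $m_B=2^k\epsilon\ge\mu(B)$, and a *weight* $g_B=Q^{\lfloor k/r\rfloor}\in[1,\bar g]$. To *create* a block, take the least $k$ such that the buffer and the blocks of class at most $k$ have total measure at most $2^k\epsilon$. Dissolve those blocks, empty the buffer, and form one block of class $k$ from their customers. At any time there is at most one block per class. A new block is *pending* until the algorithm declares it *active*.

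**Forced Moves.** Let $\nu$ be the measure equal to $g_B\,\mu$ on each active block $B$, and zero elsewhere. Let $\Theta^i$ be the maximum of $g_B\theta^i(B)$ over the active blocks, or $0$ if there are none. Then
$$\nu(R(c))\le L\Theta^i\qquad\text{for all }c\in\mathcal X^i.\tag{2}$$
Player $i$ is *forced* if $\Theta^i\ge\gamma v^i$. A block $B$ attaining $\Theta^i$ then satisfies $\theta^i(B)\ge4Pv^i$. The player's move *uses* the current lottery $\lambda$ of $(i,B)$. We put $z_\lambda=g_B\theta_\lambda$, so that $\Theta^i\le z_\lambda$. All other moves are *voluntary*.

**Pending Blocks.** Many players may compete for a new block, so we first reduce their threats together. Let $C$ be pending, and let $v^i_0$ be the value of $v^i$ when $C$ was created. The *pool* consists of the players that currently satisfy $\theta^i(C)\ge2Pv^i_0$. It only shrinks. Let $\Pi$ be the sum of $\theta^i(C)$ over the pool.

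A pool member is *free* if $\theta^i(C)\ge Pv^i$. The block is *crowded* if $\Pi>m_C$ and the free members contribute at least $\Pi/2$. Let $d_i$ and $\sigma_i$ be the current density and cutoff of $(i,C)$. A strategy $c$ *closes* the mass
$$\mathrm{cl}(c)=\sum_{i\text{ free}}\int d_i\,\mathbf 1[h_c\ge\sigma_i]\,\mathrm d\mu .$$

**Relocation Oracle.** A forced player should avoid starting a long chain of displacements. The oracle estimates the length of such chains with prices. Set $H=2L$, $\kappa=80L^2$ and $\rho=1/(8H\kappa^2)$. The oracle keeps the following records on the active blocks.

- *Deposits.* Depositing $\lambda$ on a block places, at each of its customers $\omega$ and for each $c$ with $h_c(\omega)>t(\omega)$, a mass $\lambda(c)$ at height $h_c(\omega)$. This mass is removed when the level of $\omega$ reaches its height. The *weight* of a set of deposits is the $\nu$-integral of their mass.
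- *Fronts.* The front at $\omega$ consists of the lowest $\rho$ units of deposited mass, or all of it if there is less. Ties follow the order of deposition. We write $F_\lambda(\omega)$ for the part that belongs to $\lambda$.
- *Tags.* A forced move to $c$ using $\lambda$ tags the customers of $R(c)$ with $\lambda$, replacing older tags. A voluntary move to $c$ erases the tags on $R(c)$.

A customer loses its deposits and its tag when it is released or its block is dissolved.

For each lottery passed to the oracle so far, let $M_\lambda$ be the larger of $z_\lambda/(40L)$ and the current weight of its deposits. The *prices* solve
$$p_\lambda=1+\frac1{M_\lambda}\int F_\lambda(\omega)\,p(\omega)\,\mathrm d\nu,\tag{3}$$
where $p(\omega)$ is the price of the tag of $\omega$, or $0$ if it has none. The Appendix shows that (3) has a unique solution. Finally, let
$$G(c)=\int_{R(c)}\big(p_\lambda-p(\omega)\big)\,\mathrm d\nu,$$
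and let $\Delta(c)$ be the weight of the deposits removed by raising the levels to $\max\{t,h_c\}$.

> **Algorithm 1: Relocation Oracle**
>
> **Data:** A forced player $i$ and the lottery $\lambda$ it uses.
> **Result:** A strategy of player $i$.
>
> 1. Deposit $\lambda$ on every active block on which it has not yet been deposited.
> 2. Compute the prices from (3).
> 3. **Return** a strategy $c\in\mathcal X^i$ maximizing $G(c)+(H/\rho)\Delta(c)$.

> **Algorithm 2: Relocation**
>
> **Data:** An attraction game and a starting profile $\bar x$.
> **Result:** The profile $x$ of Theorem 1.
>
> Repeatedly apply the first rule whose condition holds.
>
> 1. If a player is forced, move it to the strategy returned by Algorithm 1.
> 2. If a pending block $C$ is crowded, move a free player $k$ to some $c\in\mathcal X^k$, choosing the pair that maximizes $\mathrm{cl}(c)/\theta^k(C)$.
> 3. If a block is pending, declare it active.
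> 4. If a player $i$ can catch a mass of at least $Pv^i$ from the reservoir, move it to such a strategy.
> 5. If the buffer has measure above $\epsilon/2$, create a block.
> 6. Otherwise, **return** the current profile.

### 4.1 Analysis

Let $\Lambda$ be $1$ plus the total cost of the moves so far. We analyze a finite prefix of the run in which every iteration starts with $\Lambda\le2$. We will show that $\Lambda\le1+1/L$ at its end, so this assumption never fails. Over the prefix, define:

- $\Lambda_v$, the total cost of the voluntary moves;
- $Z$, the sum of $\Theta^i$ over the forced moves;
- $D$, the total weight ever deposited.

A forced mover has $v^i\le\Theta^i/\gamma$, and a voluntary mover has $\Theta^i<\gamma v^i$. With (2), this gives
$$\Lambda-1\le\Lambda_v+Z/\gamma,\qquad\sum_{\text{moves}}\nu(R(c))\le L(Z+\gamma\Lambda_v).\tag{4}$$

**Lemma 3.** *The mass outside the reservoir is at most $\Lambda$. The total inflow to the buffer, including its initial content, is at most $2\Lambda$. The blocks of any one class have disjoint lifetimes, and their sizes sum to at most $4\Lambda$.*

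*Proof.* A customer outside the reservoir is currently served or has been released. Since $OSW\le1$, the first two claims follow. In particular, rule 5 always finds a class $k\le L-1$.

Suppose a block $C$ of class $k$ is created. The buffer and the blocks of smaller class have total measure above $m_C/2$, by the minimality of $k$, or by rule 5 if $k=0$. All their customers entered the buffer after the previous creation of class $k$. Summing over the creations of class $k$ proves the last claim. ∎

**Lemma 4.** $\Lambda_v=O(L^4/P)\,\Lambda$.

*Proof.* The moves of rule 4 cost at most $\Lambda/P$ in total. Now consider a crowded block $C$, and let $\Pi_f\ge\Pi/2$ be the total threat of its free players. Write $\lambda_k$ for the current lottery of $(k,C)$. With all sums over free players,
$$\sum_k\mathbb E_{c\sim\lambda_k}\mathrm{cl}(c)\ \ge\int\sum_{k,i}d_kd_i\,\mathbf 1[\sigma_k\ge\sigma_i]\,\mathrm d\mu\ \ge\frac12\int\Big(\sum_i d_i\Big)^2\mathrm d\mu\ \ge\frac{\Pi_f^2}{3200L^2m_C}.$$
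The first inequality is Lemma 1(ii.). The last follows from Cauchy–Schwarz and Lemma 2. The move chosen by rule 2 therefore closes a mass of at least $\theta^k(C)\,\Pi/(6400L^2m_C)$, which disappears from the densities.

Take such a move, with $\Pi=\Pi_0$, and all later ones with $\Pi>\Pi_0/2$. By Lemma 2(iii.), together they close at most $\Pi_0/4$. Their threats $\theta^k(C)$ thus sum to at most $3200L^2m_C$. Since $m_C<\Pi\le nm_C$, at most $L$ such groups cover all moves of rule 2 for $C$. Each move costs at most $\theta^k(C)/P$, and $\sum_C m_C\le4L\Lambda$ by Lemma 3. ∎

A player *participates* in $C$ if, while $C$ is active, it makes a forced move with $\theta^i(C)\ge4Pv^i$. Let $e^i_C$ be the value of $\theta^i(C)$ when $C$ becomes active. Let $A_C$ be the sum of $e^i_C$ over the participants. Let $T_C$ be the measure of the set of all customers touched during the lifetime of $C$, including its pending period.

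**Lemma 5.** $A_C\le m_C+8P\,T_C$.

*Proof.* Consider the moment when $C$ becomes active. A pool member that is not free has $v^i-v^i_0>e^i_C/(2P)$. It has therefore gained at least this mass of customers since $C$ was created. These gains are disjoint sets of touched customers, so such members contribute at most $2PT_C$ to $\Pi$. As $C$ is not crowded, $\Pi\le m_C+4PT_C$.

A participant outside the pool at that moment has $v^i_0>e^i_C/(2P)$. When it participates, $v^i\le e^i_C/(4P)$. It has therefore lost a mass of at least $e^i_C/(4P)$ from the cell it held when $C$ was created. Those cells are disjoint, so these participants contribute at most $4PT_C$. ∎

**Lemma 6.** $D\le5L^2\sum_C g_CA_C+4PL\bar g\Lambda$.

*Proof.* By (2), the first use of a lottery $\lambda$ of $(i,B)$ deposits a weight of at most $Lz_\lambda$. Player $i$ then participates in $B$. By Lemma 2(iii.), all first uses deposit at most $4L^2\sum_B g_BA_B$.

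A later use of $\lambda$ deposits only on blocks $C$ activated since its first use. It deposits on each of them once, with weight at most $g_C\theta^i(C)$. The deposits made when $\theta^i(C)<4Pv^i$ weigh at most $4PL\bar g\,v^i$ per move. For every other deposit, $i$ participates in $C$, and $\lambda$ was current when $C$ became active. A player has at most $L$ current lotteries at any time. These deposits thus weigh at most $L\sum_C g_CA_C$. ∎

A lottery may be used many times, because a player can be displaced repeatedly while most of its opportunities remain open. The oracle ensures that the deposits nevertheless pay for all uses. The proof is in the Appendix.

**Lemma 7.** $Z=O(L^7)\,D+O(L^3)(\bar g\Lambda+\gamma\Lambda_v)$.

*Proof of Theorem 1.* Consider the first choice of parameters, and let $C$ have class $k$. Just after $C$ is created, the buffer is empty, and the blocks of class below $k+r$ have total measure at most $2^rm_C$. Every other block has weight at least $Qg_C$ and stays active throughout the lifetime of $C$.

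When a customer of such a block is first touched, it either enters the buffer or lies in a catch. A touched reservoir customer enters the buffer. Counting inflow and moves during the lifetime of $C$, we obtain
$$T_C\le2^rm_C+\text{inflow}+\frac1{Qg_C}\sum_{\text{moves}}\nu(R(c)).$$
Multiply by $g_C$ and sum over all blocks. By Lemma 3 and (4),
$$\sum_C g_CT_C\le O(L)\,2^r\bar g\Lambda+\frac{L^2}{Q}(Z+\gamma\Lambda_v).$$
Lemmas 5, 6 and 7 now give
$$Z\le O(PL^{10})\,2^r\bar g\Lambda+O(PL^{11}/Q)(Z+\gamma\Lambda_v)+O(L^3)\,\gamma\Lambda_v .$$
Since $PL^{11}/Q=1/L$, the coefficient of $Z$ on the right is at most $1/2$ for large $K_0$. Lemma 4 gives $\Lambda_v=O(L^{-6})\Lambda$. Hence
$$Z/\gamma=O(L^{-3})\,\Lambda.\tag{5}$$

For the second choice of parameters, use the trivial bound $A_C\le nm_C$. Lemmas 3 and 6 give $D=O(nL^{11})\Lambda$. Then (5) follows from Lemmas 4 and 7.

In both cases, (4) yields $\Lambda-1=O(L^{-3})\Lambda$, so $\Lambda\le1+1/L$ throughout the run. Each move costs at least $\epsilon$, and each creation consumes an inflow above $\epsilon/2$. The algorithm therefore stops after $O(1/\epsilon)=N^{O(1)}$ iterations. Only released customers can drop in level, and their measure is at most $1/L$. This proves (ii.).

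At termination, all blocks are active and no player is forced. Each threat is below $\gamma v^i$ on every block and below $Pv^i$ on the reservoir. The buffer has measure at most $\epsilon/2$. By (1),
$$u^i(c,x^{-i})\le(L+2)\,\gamma\,(u^i+\epsilon).$$
Here $\gamma$ is either $2^{O(\sqrt{L\log L})}$ or $nL^{23}$. In both cases $(L+2)\gamma\epsilon\le1/N$ for large $K_0$. This proves (i.). ∎

**Game-theoretical Interpretation.** The authority relocates only firms that are much smaller than they could be. When a group of customers becomes available, it first sends the firms that remove the most threats. Any other firm that later competes for the group must have gained or lost customers in the meantime. The weights steer firms toward larger groups, so that work on a small group causes few such changes elsewhere.

### 4.2 Extensions

**Proposition 2.** *Suppose $\Omega$ is finite, and $V$, the masses, the strategies and the heights are given explicitly as rational data. Then the profile of Theorem 1 can be computed deterministically in time polynomial in $N$ and the input size.*

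*Proof.* There are $N^{O(1)}$ iterations and phases, and $q=N^{O(1)}$ in each phase. Apart from Lemma 1, every step either enumerates strategies or solves the linear system (3).

In Lemma 1, a defense conceding at most $\mu(Y)/(q+1)$ to a given mixed attack can be found by conditional expectations, one entry at a time. Let the attacker update by multiplicative weights against these defenses. With payoffs in $[0,1]$, this method has average regret at most $\delta$ after $O(\delta^{-2}\log(2|\mathcal X^i|))$ rounds [2]. Divide the payoffs by $\mu(Y)$ and take $\delta=1/(q(q+1))$. The uniform distribution on the defenses then concedes at most $\mu(Y)/q$, as required. ∎

## 5 Applications

We now remove the additive error in three settings. If $OSW=0$, every profile is a *PNE*, so we assume $OSW>0$.

### 5.1 The Competitive Facility Location and Design Game

**Theorem 2.** *Every CFLD has an $\alpha$-PNE $x'$ with*
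$$\alpha=2^{O(\sqrt{\log N\log\log N})},\qquad S(x')\ge\Big(1-\frac1{\log N}\Big)OSW,\qquad N=\lceil8nW\rceil .$$

*Proof.* Apply Proposition 1 and Theorem 1 with $V=OSW\le W$, starting from a social optimum. Let $x$ be the resulting profile, $\alpha_0$ its factor, and $\delta=V/N\le1/(8n)$. Let $\beta^i$ be the best-response payoff of player $i$ under $x$. Call $i$ *large* if $\alpha_0u^i(x)\ge\delta$, and *small* otherwise. Large players have $\beta^i\le2\alpha_0u^i(x)$, and small players have $\beta^i\le1/(4n)$.

Let $b_j$ be the total attraction on customer $j$ under $x$, and let $\ell_j$ be the part due to large players. Since $w_j\ge1$, every strategy of a small player has attraction at most $b_j/(4n-1)\le b_j/(3n)$. Hence $\ell_j\ge2b_j/3$. Moreover, whatever the small players do, the total attraction stays in $[\ell_j,3\ell_j/2]$.

Obtain $x'$ by letting each small player maximize $\sum_{j:\ell_j>0}w_ja^i_j/\ell_j$. The true payoff of each of its strategies is between $2/3$ and $1$ times this value. Small players therefore cannot gain more than a factor $3/2$. The set of served customers does not change, so $S(x')=S(x)$.

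Now let $i$ be large, and let $b'_j$ be the new total attraction. Then $2b_j/3\le b'_j\le3b_j/2$, so $u^i(x')\ge2u^i(x)/3$. A deviation with attraction $a$ on customer $j$ earns the share
$$\frac{a}{a+b'_j-a^i_j(x^i)}\le\frac{a^i_j(x^i)}{b'_j}+\frac a{a+b'_j}\le\frac{a^i_j(x^i)}{b'_j}+\frac32\cdot\frac a{a+b_j}.$$
Summing with weights $w_j$, the deviation earns at most $u^i(x')+3\beta^i/2\le6\alpha_0u^i(x')$. ∎

Consequently, *ZERO Regrets* with relative parameter $1/\alpha$ never reports infeasibility on a *CFLD*. When it maximizes welfare, its output is within a factor $1-1/\log N$ of the social optimum.

### 5.2 Voronoi Games

In a Voronoi game, each customer buys from the nearest seller, and ties are split equally. We allow any distances and any finite player-specific families of locations.

**Corollary 1.** *The conclusion of Theorem 2 holds for every Voronoi game with demands $w_j\ge1$.*

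*Proof.* Split each customer evenly among the $n!$ orders of the players. Rank strategies by distance and break ties by the order. This gives an attraction game in which every payoff is $0$ or at least $1/n$. Theorem 1, applied as above, has additive error at most $1/(8n)$. A player with payoff $0$ thus has no profitable deviation. For any other player, the error increases the factor by at most $1$. ∎

### 5.3 Arbitrary Demands

**Theorem 3.** *Every attraction game with $n\ge2$ players, and hence every CFLD, has an $n^{O(1)}$-PNE with welfare at least $(1-1/n)\,OSW$.*

*Proof.* Put $N=2^{K_1n^2}$, $\alpha=n(\log N)^K$ and $\Gamma=8n\alpha$. For a large absolute integer $K_1$, we have $N\ge2\Gamma^n$. We show by induction on the number of players that every game with at most $n$ players has a $5\alpha$-*PNE*.

Scale so that $OSW=1$, and apply Theorem 1 from a social optimum. Let $x$ be the result, with best-response payoffs $\beta^i$. Some $\beta^i$ is at least $1/(2n)>1/\Gamma$. Thus, for some $k\in\{1,\dots,n\}$, no $\beta^i$ lies in $(\Gamma^{-k-1},\Gamma^{-k}]$. Call $i$ large if $\beta^i>\Gamma^{-k}$, and small otherwise. Put $\delta=n\Gamma^{-k-1}$. A large player has $u^i\ge\beta^i/(2\alpha)>4\delta$.

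Fix the large players. The small ones then play an attraction game, obtained by setting to zero every height that does not exceed the level of the large players. By induction, it has a $5\alpha$-*PNE*. Move the small players there.

Their old cells have total measure at most $\delta$. By (1), so do the catches of their new strategies under $x$. A large player therefore keeps at least $u^i-\delta\ge3u^i/4$. Any customer newly won by one of its deviations belonged, under $x$, to itself or to a small player. Its best response thus earns at most $\beta^i+u^i+\delta\le(2\alpha+5/4)u^i$. The ratio is at most $5\alpha$.

Finally, the welfare is at least $1-1/\log N-\delta\ge1-1/n$. ∎

## 6 Concluding Remarks

In competitive facility location, a subpolynomial relaxation of the equilibrium inequalities always admits a solution of almost optimal welfare, however different the sellers are. The proof uses only that a seller's payoff is the demand that prefers it to all others.

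The bounds are asymptotic, and their constants are too large to guide computations on small instances. We also do not prove them tight: our only lower bound is the factor $3$ of Example 1. Two questions remain unanswered here. One is whether the factor in Theorem 1 can be made polylogarithmic. The other is the correct dependence on $n$ in Theorem 3, where demands may differ by exponential factors.

## Appendix: Proof of Lemma 7

We split each move into two steps. The *raise* lifts the levels to $\max\{t,h_c\}$ and updates the deposits and tags on $R(c)$. The *release* then removes the old cell from the blocks. We track the potential
$$\Xi=\int p(\omega)\,\mathrm d\nu,$$
which is initially zero.

**The prices are bounded.** A tagged customer belongs to the player who tagged it, and it loses the tag at the latest when that player next releases its cell. At any time, the tags of $\lambda$ therefore come from at most two raises. By (2),
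$$\nu\{\omega\text{ tagged }\lambda\}\le2Lz_\lambda\le\kappa M_\lambda.\tag{6}$$

Write (3) as $p=\mathbf 1+Ep$, and let $\|y\|=\sum_\lambda M_\lambda|y_\lambda|$. The matrix $E$ is nonnegative. Its row sums are at most $1$, because $\int F_\lambda\,\mathrm d\nu\le M_\lambda$. Since $\sum_\lambda F_\lambda\le\rho$, inequality (6) gives
$$\|Ey\|\le\rho\kappa\|y\|\le\|y\|/2.\tag{7}$$
Hence $p=\sum_{k\ge0}E^k\mathbf 1$ is the unique solution.

Moreover, $\|E\mathbf 1\|\le\rho\,\nu(\Omega)\le2\bar g$, while $M_\lambda\ge\gamma\epsilon/(40L)\ge2\bar g\epsilon$. Every entry of $E^k\mathbf 1$ is thus at most $\min\{1,2^{1-k}/\epsilon\}$. It follows that $1\le p_\lambda\le L+1\le H$, and $0\le\Xi\le2H\bar g$.

**The prices are stable.** Consider a change of deposits and tags, and mark the new quantities by a prime. Let $\tilde p(\omega)$ be the old price of the new tag of $\omega$, or $0$ if it has none. Subtracting the two systems (3) gives
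$$M'_\lambda\big[(I-E')(p'-p)\big]_\lambda=s_\lambda,\qquad s_\lambda=(M_\lambda-M'_\lambda)(p_\lambda-1)+\int\big(F'_\lambda\,\tilde p-F_\lambda\,p\big)\,\mathrm d\nu .$$
By (6) and (7) for the new system,
$$\Big|\Xi'-\int\tilde p\,\mathrm d\nu\Big|\le\kappa\sum_\lambda M'_\lambda|p'_\lambda-p_\lambda|\le2\kappa\sum_\lambda|s_\lambda| .$$

We apply this to two kinds of change. First, suppose deposits of weight $\Delta$ are added. Adding a mass $a$ at a customer changes its front by at most $2a$ in total. Hence $\sum_\lambda|s_\lambda|\le3H\Delta$, and
$$\Xi'-\Xi\ge-6\kappa H\Delta.\tag{8}$$

Second, suppose that on a set $X$ tags change and deposits of weight $\Delta$ are removed. The fronts change only on $X$, and each has mass at most $\rho$. Hence $\sum_\lambda|s_\lambda|\le H\Delta+2H\rho\,\nu(X)$, and
$$\Xi'-\Xi\ge\int_X(\tilde p-p)\,\mathrm d\nu-2\kappa H\Delta-4\kappa H\rho\,\nu(X).\tag{9}$$

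Activating a block does not affect $\Xi$. Neither does introducing a lottery without deposits or tags.

**Forced raises make progress.** Consider a forced move using $\lambda$, after line 1 of Algorithm 1. Levels in a block only rise. So the deposit of $\lambda$ at each customer $\omega$ of an active block is exactly the law of $h_c(\omega)$, for $c\sim\lambda$, restricted to heights above $t(\omega)$. By Lemma 2(ii.),
$$M_\lambda=\mathbb E_{c\sim\lambda}\,\nu(R(c)).$$

Let $b(\omega)$ be the mass of this deposit outside the front. By (3),
$$\mathbb E\,G(c)=M_\lambda p_\lambda-\int(F_\lambda+b)\,p\,\mathrm d\nu\ge M_\lambda-H\int b\,\mathrm d\nu .$$
If $b(\omega)>0$, the front at $\omega$ has mass exactly $\rho$. With probability at least $b(\omega)$, the raise removes all of it. Thus $\mathbb E\,\Delta(c)\ge\rho\int b\,\mathrm d\nu$. The strategy returned by the oracle therefore satisfies
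$$G(c)+(H/\rho)\Delta(c)\ge M_\lambda .$$

Apply (9) with $X=R(c)$. Its first term is $G(c)$. Since $\nu(R(c))\le\kappa M_\lambda$, its last term is at most $M_\lambda/2$ in absolute value, by the choice of $\rho$. Finally, $M_\lambda\ge\Theta^i/(40L)$ and $H/\rho=O(L^6)$. We conclude that
$$\Xi'-\Xi\ge\frac{\Theta^i}{80L}-O(L^6)\,\Delta(c).\tag{10}$$

**Summation.** The remaining changes are voluntary raises, releases and dissolutions. Each erases the tags on a set $X$ and removes deposits there. Customers without tags or deposits can then leave the active blocks without affecting $\Xi$. By (9), each such change lowers $\Xi$ by at most $2H\nu(X)+2\kappa H\Delta$.

By (2) and Lemma 3, these sets $X$ have total $\nu$-measure at most
$$L\gamma\Lambda_v+\bar g\Lambda+4L\bar g\Lambda .$$
Over the whole prefix, the added deposits weigh $D$, and the removed ones weigh at most $D$. Sum (8), (10) and these losses, and use $\Xi\le2H\bar g$. This gives
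$$\frac Z{80L}\le O(L^6)\,D+O(L^2)\,(\bar g\Lambda+\gamma\Lambda_v),$$
which is the claim. ∎
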